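\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Broadcast Alerts Create a Second Epidemic Threshold\\ on Random Regular Graphs but Not on Lattices\\ of Dimension at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean-field Susceptible-Alert-Infected-Susceptible (SAIS) model has two thresholds, between which an outbreak occurs and is then extinguished by alertness. We study the exact Markov process when alerts come from a public broadcast whose intensity is proportional to the prevalence. Alertness multiplies the infection rate by $r\in(0,1)$ and is lost only through infection. The outcome depends on the geometry of the contact network. On tori of dimension at least two there is no second threshold. However strong the broadcast, infection dies out exponentially below the SIS critical value, and above that value an epidemic occupying a positive fraction of the nodes lasts exponentially long. On random regular graphs of degree at least three, the two thresholds are distinct for every positive broadcast strength and every $r$. The first is the global survival threshold $\lambda_1$ of the SIS process on the regular tree. Just above it, large outbreaks occur but end after a bounded expected number of infections per person. The second never exceeds the local survival threshold $\lambda_2$ of the tree, and it converges to $\lambda_2$ as $r\to0$. Thus $\lambda_2$ is the exact limit of what such a broadcast can eradicate on these graphs. No mean-field approximation is used. For fixed $r$ we bound the second transition from both sides, but we do not prove that it is sharp.
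\end{abstract}

\section{Introduction}

People learn about an epidemic from the illness of their contacts and from public reports. The distinction between local and global information is basic to behavioral epidemiology \cite{funk}. A response driven by reported prevalence weakens as the prevalence falls, so it may seem unable to eradicate a disease. In the mean-field model of Wu \emph{et al.} \cite{wu}, for example, local awareness moves the epidemic threshold and global awareness does not.

Sahneh and Scoglio \cite{sais} introduced the SAIS model, in which an individual alerted by infected neighbors stays cautious until infected. Alertness can then accumulate even at low prevalence. Their mean-field equations have one threshold for outbreaks and a larger one for persistence, and the second diverges as alertness becomes fully protective. Later work added a separate information network \cite{info,shakeri}, optimal investment in awareness \cite{preciado}, contact adaptation \cite{adapt}, and awareness decay \cite{juher}. These studies rely on mean-field or pair approximations and on simulation. Rigorous results for other behavioral responses, such as isolation and avoidance, are given in \cite{csw,hw}.

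The exact SIS process is also known as the contact process \cite{liggett}. On $\mathbb{Z}^D$ it has one critical value $\lambda_c$. On a regular tree it has two, $\lambda_1<\lambda_2$, for global and for local survival \cite{pemantle,liggett96}. Mourrat and Valesin \cite{mv} and Lalley and Su \cite{ls} showed that exponentially long survival on random regular graphs sets in at $\lambda_1$. The closest rigorous work to ours concerns contact processes in which a site's first infection has its own rate \cite{ds,stacey03}. Stacey \cite{stacey03} showed that local survival in that model depends only on the reinfection rate, and studied its phase diagram on trees. This anticipates the role of $\lambda_2$ below. In that model, however, protection is never renewed and there is no feedback from the prevalence.

In this paper we ask when lasting alertness, produced only by a broadcast of the prevalence, eradicates the exact stochastic epidemic. Alert individuals are assumed to have a reduced but positive infection rate. There are three contributions.
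\begin{enumerate}
\item On locally tree-like regular expanders, including random regular graphs, two distinct thresholds exist for all positive broadcast strengths and all degrees of protection (Theorems \ref{thm:sub}, \ref{thm:outbreak} and \ref{thm:gap}).
\item On random regular graphs, every infection rate below $\lambda_2$ is eradicated if the protection is good enough. No rate above $\lambda_2$ is eradicated, whatever the broadcast strength and the protection (Theorems \ref{thm:ceiling} and \ref{thm:persist}).
\item On tori of dimension at least two, the broadcast leaves the threshold exactly at $\lambda_c$ (Theorems \ref{thm:sub} and \ref{thm:persist}).
\end{enumerate}
The mechanism is as follows. An infection that survives locally can retreat into pockets. There it keeps reinfecting the same individuals, while the total prevalence is too low to alert them. Below $\lambda_2$ on a random regular graph, the infection must keep moving through the population, where it meets the accumulated alertness.

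Section \ref{sec:pre} collects the known results that we use. Section \ref{sec:model} defines the process. Section \ref{sec:main} contains the theorems and their proofs, and Section \ref{sec:ex} gives two examples.

\section{Preliminaries and Background}\label{sec:pre}

\subsection{Graph Theory}

Let $G$ be a simple $d$-regular graph with $N$ nodes and adjacency matrix $\mathbf A$, and put $b=d-1$. Write $B_R(W)$ for the set of nodes within distance $R$ of $W$. Every ball of radius $R$ has at most $\Delta_R=d^{R+1}$ nodes. The Euclidean norm is $\|\cdot\|$ and the $\ell^1$ norm is $\|\cdot\|_1$. We consider sequences of graphs with $d$ fixed and $N\to\infty$. All statements are for large $N$, and constants do not depend on $N$.

A \emph{torus} is a graph $(\mathbb{Z}/n\mathbb{Z})^D$ with fixed $D\ge2$. A sequence with $d\geq3$ is a \emph{tree-like expander} if:
\begin{itemize}
\item[(E1)] for some $\Lambda<d$, the eigenvalues of $\mathbf A$ on $\one^\perp$ have modulus at most $\Lambda$;
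\item[(E2)] for every $R$ and all large $N$, each ball of radius $R$ contains at most one cycle.
\end{itemize}
It is \emph{near-Ramanujan} if, in addition, (E1) holds for every $\Lambda>2\sqrt b$ when $N$ is large. A uniformly random $d$-regular graph has these properties with probability tending to one \cite{friedman,sly}. Our results therefore hold with high probability over such a graph.

By (E1), at least $(d-\Lambda)|W|(1-|W|/N)$ edges leave any set $W$. With $\gamma_0=(d-\Lambda)/(4d)$, this gives
\begin{equation}\label{expand}
|B_R(W)|\ge\min\{(1+\gamma_0)^R|W|,\;3N/4\}.
\end{equation}
By (E2), at most two edges at a node $x$ lead to the cycle of $B_{R+1}(x)$. Hence some neighbor of $x$ is the root of a full $b$-ary tree of depth $R$ inside that ball.

\subsection{Oriented Percolation}

Let the sites $(i,k)\in\mathbb{Z}\times\mathbb{Z}_{\ge0}$ with $i+k$ even be open independently with probability $p_0$. An open path uses open sites and steps from $(i,k)$ to $(i\pm1,k+1)$. Parts (a) and (b) below are the standard contour estimates, see \cite[Sec.~10]{durrett} and \cite{dsch}. Part (c) is from \cite{lss}.

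\begin{proposition}\label{prop:perc}
There are $p_0<1$ and $c,C>0$, $\gamma\in(0,1/10)$ such that:
\begin{itemize}
\item[(a)] a given set of $j$ sites at level $0$ starts an infinite open path with probability at least $1-Ce^{-cj}$;
\item[(b)] a strip of width $w$ contains an open path from level $0$ to level $k\geq1$ with probability at least $1-Cke^{-cw}$;
\item[(c)] every $1$-dependent sequence of $\{0,1\}$-valued variables with means at least $1-10\gamma$ dominates an independent Bernoulli$(p_0)$ sequence.
\end{itemize}
\end{proposition}

\subsection{The Exact SIS Process}

Place Poisson recovery marks of rate $1$ at each node and Poisson arrows of rate $\lambda$ on each directed edge. The SIS process $\xi_t^W$ is the set of nodes reached at time $t$ from $W$ by paths that follow arrows and avoid recovery marks. It is additive, $\xi_t^W=\bigcup_{x\in W}\xi_t^x$, and self-dual, $\Pr[x\in\xi_t^W]=\Pr[\xi_t^x\cap W\ne\emptyset]$. Put
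\[
f_t(W)=\E|\xi_t^W|.
\]
By additivity, $f_t$ is increasing and submodular.

We also use the covering coupling, as in \cite{mv}. Suppose $\tilde G$ covers $G$. Give each infected node of $G$ one lift, and let it use the marks of that lift. A newly infected node receives the lift at the end of the arrow used. The lifts form a subset of an SIS process on $\tilde G$. Thus $\xi^x_t$ is dominated by the projection of the process on $\tilde G$ started from one node. Tori are covered by $\mathbb{Z}^D$, and $d$-regular graphs by the $d$-regular tree.

\begin{proposition}[{\cite{bg,mountford}; see \cite[Secs.~I.2, I.3]{liggett}}]\label{prop:lattice}
If $\lambda<\lambda_c$, the expected size of the process from one node of $\mathbb{Z}^D$ decays exponentially. If $\lambda>\lambda_c$, there is $c>0$ such that the process on $H_L=\{1,\dots,L\}^D$, started fully infected, survives to time $e^{c|H_L|}$ with probability tending to one as $L\to\infty$.
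\end{proposition}

For the process on the $d$-regular tree started from a node $o$, let $m(t)$ be the expected number of infected nodes. Let $\alpha_t(n)$ be the probability that a given node at distance $n$ from $o$ is infected at time $t$. The process survives with positive probability above $\lambda_1$. It reinfects $o$ at arbitrarily late times with positive probability above $\lambda_2$.

\begin{proposition}[{see \cite[Sec.~I.4]{liggett}}]\label{prop:tree}
For $d\ge3$ we have $0<\lambda_1<\lambda_2$ \cite{pemantle,liggett96}, and the following hold.
\begin{itemize}
\item[(a)] There are $C_0=C_0(d)$ and a continuous $g=g(\lambda)$, with the sign of $\lambda-\lambda_1$, such that $e^{gt}\le m(t)\le C_0e^{gt}$. At $\lambda_1$ the process dies out almost surely \cite{msz,liggett}.
\item[(b)] If $\lambda<\lambda_2$, there are $\theta<b^{-1/2}$ and $c_0>0$ such that $\alpha_t(n)\le\theta^n$ and $\alpha_t(0)\le e^{-c_0t}$ for all $t,n$ \cite{lsellke,lalley}.
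\item[(c)] If $\lambda>\lambda_2$, there is $c>0$ such that the process on the $b$-ary tree $H_L$ of depth $L$, started fully infected, survives to time $e^{c|H_L|}$ with probability tending to one as $L\to\infty$ \cite{cmmv}.
\end{itemize}
\end{proposition}

\section{Model Development}\label{sec:model}

Let $S_t$, $A_t$ and $I_t$ be the sets of susceptible, alert and infected nodes, and let $n_x$ be the number of infected neighbors of $x$. We take the curing rate as the unit of time. Node $x$ makes the transitions
\begin{equation}\label{model}
\begin{aligned}
I&\to S &&\text{at rate } 1, &\qquad S&\to I &&\text{at rate } \beta_0n_x,\\
A&\to I &&\text{at rate } \beta_an_x, &\qquad S&\to A &&\text{at rate } \kappa n_x+\mu|I_t|/N.
\end{aligned}
\end{equation}
Throughout, $\beta_a=r\beta_0$ with $0<r<1$, and $\kappa,\mu\ge0$. The case $\mu=0$ is the Markov process of \cite{sais}. The term with $\mu$ is an information network in the sense of \cite{info}, namely the complete graph with weights $\mu/N$. Our main case is the pure broadcast, $\kappa=0$.

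Define the accumulated illness and the total \emph{burden} by
\[
Z_t=\int_0^t|I_s|\,ds,\qquad Z=Z_\infty .
\]
Then $\E Z$ is the expected number of infections, including the initial ones. It is finite because the chain is finite. The extinction time satisfies $T_{\rm ext}\le Z$. We say that:
\begin{itemize}
\item the epidemic is \emph{eradicated} if, for some $C$, we have $\E Z\le CN$ from every initial state;
\item the epidemic \emph{persists} if, for every $\varepsilon>0$, there is $c>0$ such that $\Pr[T_{\rm ext}\le e^{cN}]\le e^{-cN}$ from every initial state with $|I_0|\ge\varepsilon N$.
\end{itemize}
These two properties exclude each other.

We construct (\ref{model}) from recovery marks and three further kinds of marks. \emph{Strong} arrows, of rate $\beta_a$, can infect any healthy node. \emph{Weak} arrows, of rate $\beta_0-\beta_a$, can infect only susceptible nodes. Each node also has a unit Poisson process of \emph{alert marks} $(t,y)\in[0,\infty)^2$. Such a mark turns $S$ into $A$ if $y$ is at most the current alerting rate.

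\begin{remark}\label{rem:mf}
For uniform initial data on a regular graph, the mean-field equations of (\ref{model}) are those of \cite{sais} with $\kappa+\mu/d$ in place of $\kappa$. When $\beta_a<1/d$, the second threshold of \cite{sais} becomes
\begin{equation}\label{mf}
\tau_c^2=\frac1d+\frac{\kappa+\mu/d}{\beta_a}\Big(\frac1d-\beta_a\Big).
\end{equation}
This formula treats local and broadcast alerts alike. It is the same for all $d$-regular graphs, and it diverges as $\mu\to\infty$ or $\beta_a\to0$.
\end{remark}

\section{Behavioral Study of the SAIS Process with Broadcast Alerts}\label{sec:main}

We first locate the threshold for outbreaks. We then prove eradication above it on expanders, and finally persistence above the local survival threshold.

\subsection{Comparison with SIS and Exponential Die-Out}

Using all arrows, with total rate $\lambda=\beta_0$, gives
\begin{equation}\label{dom}
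I_t\subset\xi_t^{I_0}.
\end{equation}
This comparison can be restarted at any stopping time.

\begin{theorem}\label{thm:sub}
Let $\beta_0<\lambda_c$ on a torus, or $\beta_0<\lambda_1$ on a tree-like expander. Then, for all $\kappa$, $\mu$ and $r$, we have $\E|I_t|\le Ce^{-ct}|I_0|$. In particular, the epidemic is eradicated.
\end{theorem}

\begin{proof}
Combine (\ref{dom}), additivity and the covering coupling with Proposition \ref{prop:lattice} or Proposition \ref{prop:tree}(a).
\end{proof}

Above $\lambda_1$ the expected number of SIS infections grows. The next lemma shows that the growth is confined to the constant eigenvector.

\begin{lemma}\label{lem:kernel}
On a tree-like expander there are nonnegative symmetric matrices $K_t$ with $\Pr[y\in\xi_t^x]\le K_t(x,y)$ and $K_t\one=m(t)\one$. Moreover,
\begin{equation}\label{gap}
\|K_tw\|\le C_1e^{-c_1t}\|w\|\qquad\text{for all }w\perp\one\text{ and }t\ge0,
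\end{equation}
with some $C_1,c_1>0$, in each of the following cases:
\begin{itemize}
\item[(i)] $\lambda\in[\lambda_1,\lambda_1+\eta_0]$ for a suitable $\eta_0\in(0,\lambda_2-\lambda_1)$, with constants uniform in $\lambda$;
\item[(ii)] $\lambda<\lambda_2$ and the graphs are near-Ramanujan.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathbf A_n$ count the non-backtracking walks of length $n$, and set $K_t=\sum_n\alpha_t(n)\mathbf A_n$. The covering coupling gives the entrywise bound, and the row sums equal $m(t)$.

We have $\mathbf A_n=P_n(\mathbf A)$, where $\sum_nP_n(x)z^n=(1-z^2)/(1-xz+bz^2)$. Increasing $\Lambda$ if necessary, write $\Lambda=\varrho+b/\varrho$ with $\sqrt b\le\varrho<b$. For $|x|\le\Lambda$, both roots of $w^2-xw+b$ have modulus at most $\varrho$. Hence $|P_n(x)|\le2(n+1)\varrho^n$, and the norm of $K_t$ on $\one^\perp$ is at most
\begin{equation}\label{series}
2\sum_n(n+1)\varrho^n\alpha_t(n).
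\end{equation}
For $\lambda<\lambda_2$, the Markov property gives $\alpha_t(n)^2\le\alpha_{2t}(0)$. Therefore $\alpha_t(n)\le e^{-c_0t}$.

In case (ii), take $\varrho$ with $\varrho\theta<1$, and then $a\in(0,1)$ with $\varrho\theta^{1-a}<1$. Insert $\alpha_t(n)\le\theta^{(1-a)n}e^{-ac_0t}$ in (\ref{series}).

In case (i), monotonicity provides one $c_0$ for all $\lambda\le(\lambda_1+\lambda_2)/2$. Also $\alpha_t(n)\le m(t)b^{-n}$. Take $a\in(0,1)$ with $\varrho<b^{1-a}$, and take $\eta_0\le(\lambda_2-\lambda_1)/2$ so small that $g\le ac_0/2$. Interpolating the two bounds gives $\alpha_t(n)\le C_0b^{-(1-a)n}e^{-ac_0t/2}$, and (\ref{series}) again yields (\ref{gap}).
\end{proof}

It follows that the descendants of a small set cannot overlap too much, whatever the shape of that set. It will be essential that $c_2$ below does not depend on $T$.

\begin{lemma}\label{lem:crowd}
On a tree-like expander there is $c_2>0$ with the following property. For every $T\ge1$ there is $\varepsilon_T\in(0,1/2]$ such that, for large $N$,
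\[
f_t(W)\ge c_2\,m(t)\,|W|
\]
whenever $t\le T$, $|W|\le\varepsilon_TN$ and $\lambda\in[\lambda_1,\lambda_1+\eta_0]$.
\end{lemma}

\begin{proof}
In this proof $c$ and $C$ do not depend on $T$ or $\lambda$. Since $g\ge0$, we have $1\le m(s)\le C_0m(t)$ for $s\le t$.

\emph{One source.} Let $m'(t)$ be the expected size of the process confined to an infinite $b$-ary tree and started from its root. Consider one of the $d$ branches at $o$ in the regular tree. Splitting a path at its last entrance into this branch gives
\[
\frac{m(t)-\alpha_t(0)}{d}\le\lambda\int_0^t e^{-c_0s}\,m'(t-s)\,ds .
\]
For $s\le s_0$ use $m'(t-s)\le e^{s}m'(t)$, and for $s>s_0$ use $m'(t-s)\le C_0m(t)$. If $s_0$ is a large constant and $t\geq s_0$, the left side is at least $m(t)/(2d)$, and the range $s>s_0$ contributes at most $m(t)/(4d)$. Thus $m'(t)\ge c\,m(t)$. For $t<s_0$ this follows from $m'(t)\geq e^{-t}$.

Every node of $G$ is adjacent to the root of a $b$-ary tree whose depth tends to infinity with $N$. Allowing one time unit to infect that root, we obtain $f_t(\{x\})\ge c\,m(t)$ for all $x$, all $t\le T$ and large $N$.

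\emph{Many sources.} Put $\nu_x=|\xi_t^x\cap W|$. By duality,
\[
f_t(W)=\sum_x\Pr[\nu_x>0],\qquad \sum_x\E\nu_x=\sum_{y\in W}f_t(\{y\})\ge c\,m(t)|W|.
\]
Consider the martingale $\E[\nu_x\mid\mathcal F_s]$. By additivity, an infection or recovery of a node $y$ at time $s$ changes it by at most $(K_{t-s}\one_W)(y)$. We sum its expected quadratic variation over $x$ and use $\sum_x\Pr[y\in\xi_s^x]\le m(s)$. This gives
\[
\sum_x\E\nu_x^2\le\|K_t\one_W\|^2+(1+\lambda d)\int_0^tm(s)\,\|K_{t-s}\one_W\|^2\,ds .
\]
By Lemma \ref{lem:kernel},
\[
\|K_s\one_W\|^2\le\big(C_1^2e^{-2c_1s}+m(s)^2|W|/N\big)|W|.
\]
Choose $\varepsilon_T$ so that $(1+T)m(s)^2\varepsilon_T\le1$ for all $s\le T$ and all $\lambda$ considered. Then $\sum_x\E\nu_x^2\le Cm(t)|W|$. The Cauchy--Schwarz inequality gives
\[
f_t(W)\ge\frac{(\sum_x\E\nu_x)^2}{\sum_x\E\nu_x^2}\ge c_2\,m(t)|W|.\qedhere
\]
\end{proof}

\subsection{Outbreaks above the First Threshold}

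\begin{theorem}\label{thm:outbreak}
On a tree-like expander, let $\kappa=0$ and $\beta_0>\lambda_1$. Start with one infected node and all others susceptible. For every $\mu$ and $r$ there is $\varepsilon>0$ such that $\Pr[Z\ge\varepsilon N]\ge\varepsilon$.
\end{theorem}

\begin{proof}
Fix $\lambda$ with $\lambda_1<\lambda\le\min\{\beta_0,\lambda_1+\eta_0\}$. In this proof we generate the alerts from independent unit Poisson processes, one per node, run on the clock $\mu Z_t/N$. Let $O$ be the set of nodes whose process has a point in $[0,\mu\varepsilon]$. Nodes belong to $O$ with probability at most $\mu\varepsilon$, independently of each other and of the other marks.

If $Z<\varepsilon N$, no node outside $O$ is ever alert. Then $I_t$ contains the SIS process of rate $\lambda$ on $G\setminus O$. It suffices to show that this SIS process has burden at least $\varepsilon N$ with probability bounded away from zero.

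Choose $T\geq1$ with $c_2m(T)\ge8$. Let $\xi_T^{x,R}$ be the part of $\xi_T^x$ reached by paths inside $B_R(x)$. Since degrees are bounded, we can fix $R$ with $\E|\xi_T^x\setminus\xi_T^{x,R}|\le1$ for all $x$.

Let $|W|=j\le\varepsilon_TN$. By Lemma \ref{lem:crowd}, the size of $\bigcup_{x\in W}\xi_T^{x,R}$ has mean at least $7j$. It is a sum of at most $\Delta_Rj$ indicators with bounded range of dependence, so its variance is at most $Cj$. It is therefore at least $3j$ with probability at least $1-C/j$. Discarding the sources $x$ with $B_R(x)\cap O\ne\emptyset$ removes at most $\Delta_R^2|O\cap B_R(W)|$ nodes. Hence $2j$ nodes remain if
\begin{equation}\label{fewO}
|O\cap B_R(W)|\le j/\Delta_R^2 .
\end{equation}

Let $W_0$ be a fixed connected set of $j_0$ nodes containing the seed. From time $1$, repeat this step on successive intervals of length $T$, keeping sets $W_k$ of size $j_k=2^kj_0$. Examine membership in $O$ only on the sets $B_R(W_k)$. The examined indicators, in order of examination, are independent and identically distributed. At most $2\Delta_Rj_k$ of them are examined up to step $k$. If $\mu\varepsilon\le1/(4\Delta_R^3)$, Chebyshev's inequality shows that (\ref{fewO}) fails at step $k$ with probability at most $C/j_k$.

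Choose $j_0$ so that all the failure probabilities sum to at most $1/4$. Then decrease $\varepsilon$ so that $\varepsilon\le\varepsilon_T/3$ and $\Pr[W_0\cap O\neq\emptyset]\le1/4$. Independently of these events, the marks inside $W_0$ during $[0,1]$ infect all of $W_0$ with probability bounded below. So, with probability bounded below, more than $\varepsilon_TN$ nodes are infected at some time. With probability tending to one, a third of them stay infected for a further time unit. The burden is then at least $\varepsilon N$. A final decrease of $\varepsilon$ gives the statement.
\end{proof}

\subsection{Eradication after the Outbreak}

In this subsection $\mu>0$, while $\kappa\geq0$ and the initial state are arbitrary. We measure time by the illness per person. For $z\ge0$, let
\[
\sigma_z=\inf\{t:Z_t\ge zN\},\qquad p(z)=\Pr[\sigma_z<\infty],\qquad
v(z)=\E\Big[1-\frac{|A_{\sigma_z}|}{N};\ \sigma_z<\infty\Big].
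\]
Let $u^z_x$ be the time that node $x$ spends infected between $\sigma_z$ and $\sigma_{z+1}$, and let $W_z$ be the support of the vector $u^z$. Then $\|u^z\|_1\le N$, with equality if $\sigma_{z+1}<\infty$.

The first lemma says that this illness cannot be concentrated on a few individuals.

\begin{lemma}\label{lem:deloc}
Suppose that (\ref{gap}) holds for some $\lambda\ge\beta_0$. Then $\E\|u^z\|^2\le C_2N\,p(z)$, where $C_2$ depends only on $\lambda$, $d$, $C_1$ and $c_1$.
\end{lemma}

\begin{proof}
By the strong Markov property it is enough to treat $z=0$. Let $J(t)$ be the indicator vector of $I_t$ for $t<\sigma_1$, and zero afterwards. Put $u(t)=\int_0^tJ(s)\,ds$ and $u=u(\infty)$. Fix $T$ with $C_1e^{-c_1T}\le1/4$. Each coordinate of $u(t)$ grows by at most $T$ in time $T$, so
\[
\|u\|^2=2\int_0^\infty\langle u(t),J(t)\rangle\,dt\le2TN+2\int_0^\infty\langle u(s),J(s+T)\rangle\,ds .
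\]
By (\ref{dom}), $\E[J(s+T)\mid\mathcal F_s]\le K_TJ(s)$ coordinatewise. We apply this first and then use $u(s)\le u$, which gives
\[
\E\|u\|^2\le2TN+2\,\E\langle u,K_Tu\rangle .
\]
By Lemma \ref{lem:kernel}, $\langle u,K_Tu\rangle\le\|u\|^2/4+m(T)\|u\|_1^2/N$. Since $\|u\|\le\|u\|_1\le N$, we conclude that $\E\|u\|^2\le4(T+m(T))N$.
\end{proof}

The second lemma says that, in the long run, few individuals are non-alert unless alert individuals are often infected. Let $Y_t$ be the number of edges between $A_t$ and $I_t$. For $M\in(0,\infty]$, put $F_M=\E\int_0^{\sigma_M}Y_t\,dt$, where $\sigma_\infty=\infty$. Then $\beta_aF_M$ is the expected number of transitions $A\to I$ up to $\sigma_M$.

\begin{lemma}\label{lem:balance}
With $C_\mu=3+(1+3\beta_0d)/\mu$,
\[
\int_0^Mv(z)\,dz\le C_\mu\,(1+\beta_aF_M/N).
\]
\end{lemma}

\begin{proof}
All time integrals below are over $[0,\sigma_M]$. The number of transitions into $A$ exceeds the number out of $A$ by at most $N$. Hence
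\[
\mu\,\E\int|S_t||I_t|\,dt\le N(N+\beta_aF_M).
\]
The total infection rate $\iota$ is at most $\beta_0d|S|+\beta_aY$, and it vanishes when $I=\emptyset$. The generator applied to $|I|^2$ equals
\[
(2|I|+1)\iota-(2|I|-1)|I|\le3|I|\iota-|I|^2 .
\]
Dynkin's formula gives
\[
\E\int|I_t|^2dt\le N^2+3\beta_0d\,\E\int|S_t||I_t|\,dt+3\beta_aNF_M .
\]
The change of variable $z=Z_t/N$ shows that
$\int_0^Mv(z)\,dz=N^{-2}\,\E\int(|S_t|+|I_t|)|I_t|\,dt$. The two bounds now give the claim.
\end{proof}

\begin{theorem}\label{thm:ceiling}
On a near-Ramanujan tree-like expander, let $\lambda<\lambda_2$ and $\mu>0$. There is $\beta^*>0$ such that the epidemic is eradicated whenever $\beta_0\le\lambda$ and $\beta_a\le\beta^*$, for every $\kappa\geq0$.
\end{theorem}

\begin{proof}
A node of $W_z$ is either non-alert at $\sigma_z$ or makes a transition $A\to I$ between $\sigma_z$ and $\sigma_{z+1}$. Since $Y_t\le d|I_t|$,
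\[
\E|W_z|\le N\big(v(z)+\beta_ad\big).
\]
By the Cauchy--Schwarz inequality,
\[
Np(z+1)\le\E\|u^z\|_1\le\big(\E|W_z|\big)^{1/2}\big(\E\|u^z\|^2\big)^{1/2}.
\]
Lemmas \ref{lem:kernel}(ii) and \ref{lem:deloc} give $p(z+1)^2\le C_2(v(z)+\beta_ad)$.

Average this inequality over $z\in[0,M]$. The function $p$ is nonincreasing and $F_M\le dMN$. So Lemma \ref{lem:balance}, with $C_\mu$ evaluated at $\beta_0=\lambda$, yields
\[
p(M+1)^2\le C_2C_\mu\big(1/M+2\beta_ad\big).
\]
Take $M=8C_2C_\mu$ and $\beta^*=1/(16dC_2C_\mu)$. Then $p(M+1)\le1/2$ from every initial state. By the strong Markov property, $p(k(M+1))\le2^{-k}$ for all $k$. Hence $\E Z\le2(M+1)N$.
\end{proof}

Theorem \ref{thm:ceiling} needs strong protection. To treat every $r<1$, we first show that a long epidemic must direct a fixed proportion of its exposures at alert individuals.

\begin{lemma}\label{lem:contact}
On a tree-like expander, fix $\mu>0$ and $r\in(0,1)$. There is $C_3$ such that
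\[
\E Z\le C_3(N+F_\infty)\qquad\text{for all }\beta_0\in[\lambda_1,\lambda_1+\eta_0].
\]
\end{lemma}

\begin{proof}
Consider the event that $\sigma_{z+1}<\infty$, $\|u^z\|^2\le2C_2N$ and $|A_{\sigma_z}|\ge N/2$. By Lemma \ref{lem:deloc} and Markov's inequality, its probability is at least $p(z+1)-p(z)/2-2v(z)$. On this event,
\[
|W_z|\ge\|u^z\|_1^2/\|u^z\|^2\ge N/(2C_2).
\]
By (\ref{expand}), there is a constant $R$ for which this implies $|B_R(W_z)|\ge3N/4$. Therefore
\[
\E|A_{\sigma_z}\cap B_R(W_z)|\ge\frac N4\Big(p(z+1)-\frac{p(z)}2-2v(z)\Big).
\]

Fix $x\in A_{\sigma_z}$, and stop at the first time from $\sigma_z$ on at which $B_R(x)$ contains an infected node. If $x\in B_R(W_z)$, this time is finite and at most $\sigma_{z+1}$. With conditional probability at least some $q>0$, strong arrows carry the infection to $x$ within one further time unit. During that unit $Z_t$ grows by at most $N$. A node leaves $A$ only through infection. Hence the number $U_z$ of transitions $A\to I$ between $\sigma_z$ and $\sigma_{z+2}$ satisfies
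\[
\E U_z\ge q\,\E|A_{\sigma_z}\cap B_R(W_z)|.
\]
Now integrate over $z\ge0$. We have $\int\E U_z\,dz\le2\beta_aF_\infty$ and $\int p(z)\,dz=\E Z/N$. With Lemma \ref{lem:balance}, we obtain
\[
2\beta_aF_\infty\ge\frac q4\Big(\frac{\E Z}{2}-N-2C_\mu(N+\beta_aF_\infty)\Big).
\]
Rearranging proves the lemma. All constants are uniform in the stated range of $\beta_0$.
\end{proof}

\begin{theorem}\label{thm:gap}
On a tree-like expander, for every $\mu>0$ and $r\in(0,1)$ there is $\eta>0$ such that the epidemic is eradicated for all $\beta_0<\lambda_1+\eta$ and all $\kappa\geq0$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:sub} we may assume that $\beta_0\in[\lambda_1,\lambda_1+\eta_0]$. Let $f_t$ refer to the SIS process with $\lambda=\beta_0$. We show that the infections prevented by alertness outweigh the slight supercriticality.

\emph{Step 1: the effect of preventing infections.} For every $R$ there is $q_R>0$ such that, for disjoint sets $I,\Gamma$ and $t\ge1$,
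\begin{equation}\label{marginal}
\sum_{x\in\Gamma}\big[f_t(I\cup\{x\})-f_t(I)\big]\ge q_R\big[f_{t-1}(B_R(\Gamma))-f_t(I)\big].
\end{equation}
The proof is a local modification, in the spirit of Aizenman and Grimmett \cite{ag}. Fix $x\in\Gamma$ and put $B=B_R(x)$. Consider the event that:
\begin{itemize}
\item during $[0,1]$ no arrow joins $B$ to its complement, in either direction;
\item during $[0,1/2]$ there are no arrows in $B$, and exactly the nodes of $B\setminus\{x\}$ among those of $B$ have recovery marks;
\item during $[1/2,1]$ there are no recovery marks in $B$, and arrows lead from $x$ to all of $B$.
\end{itemize}
Its probability is at least some $q_R>0$, uniformly in $x$ and $\beta_0$. Let $\zeta$ be the state at time $1$ of the SIS process confined to $G\setminus B$ and started from $I\setminus B$. Then $\zeta$ is independent of this event, and $\zeta\subset\xi_1^I$ always. On the event, $\xi_1^I=\zeta$ and $\xi_1^{I\cup\{x\}}=\zeta\cup B$. Monotonicity and then submodularity give
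\begin{align*}
f_t(I\cup\{x\})-f_t(I)&\ge q_R\,\E\big[f_{t-1}(\zeta\cup B)-f_{t-1}(\zeta)\big]\\
&\ge q_R\,\E\big[f_{t-1}(\xi_1^I\cup B)-f_{t-1}(\xi_1^I)\big].
\end{align*}
By submodularity again, the sum over $x\in\Gamma$ is at least
$q_R\,\E[f_{t-1}(\xi_1^I\cup B_R(\Gamma))-f_{t-1}(\xi_1^I)]$. This implies (\ref{marginal}).

\emph{Step 2: constants.} Put $M_0=eC_0$. Choose $R$, then $T\geq1$, then $\varepsilon$, so that
\[
c_2(1+\gamma_0)^R/d\ge3M_0C_3,\qquad (1-r)\lambda_1q_RT\ge1,\qquad \varepsilon=\varepsilon_T/\Delta_{R+1}.
\]
By Proposition \ref{prop:tree}(a), there is $t_1$ such that the tree process at $\lambda_1$ survives to time $t_1$ with probability at most $\varepsilon/8$. Finally choose $\eta\le\eta_0$ so that, for $\lambda\le\lambda_1+\eta$, this probability is at most $\varepsilon/4$ and $g\le1/(T+1)$. Then $1\le m(t)\le M_0$ for $t\le T+1$.

\emph{Step 3: high prevalence is rare.} Start the SIS process with all nodes infected. If $x$ is infected at time $t_1$, then the dual process from $x$ either leaves $B_{R_1}(x)$ or survives inside it for time $t_1$. For a large constant $R_1$ this has probability at most $\varepsilon/2$, by the covering coupling. These events have bounded range of dependence. Split the nodes into boundedly many classes within which the events are independent, and apply Hoeffding's inequality to each class. It follows that more than $\varepsilon N$ nodes are infected at time $t_1$ with probability at most $Ce^{-cN}$.

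By (\ref{dom}), $\Pr[|I_{t+t_1}|>\varepsilon N]\le Ce^{-cN}\Pr[I_t\ne\emptyset]$. Since $T_{\rm ext}\le Z$,
\begin{equation}\label{high}
\E\int_0^\infty|I_t|\,\one_{\{|I_t|>\varepsilon N\}}\,dt\le t_1N+CNe^{-cN}\,\E Z .
\end{equation}

\emph{Step 4: a Lyapunov function.} Define
\[
\Phi(I)=\int_1^{T+1}f_t(I)\,dt,\qquad 0\le\Phi\le TN.
\]
The SIS generator maps $\Phi$ to $f_{T+1}-f_1\le M_0|I|$. The generator $\mathcal L$ of (\ref{model}) therefore satisfies
\[
\mathcal L\Phi\le M_0|I|-(\beta_0-\beta_a)\sum_{x\in A}n_x\big[\Phi(I\cup\{x\})-\Phi(I)\big].
\]
The subtracted term is always nonnegative. Let $\Gamma=\{x\in A:n_x\ge1\}$, so that $|\Gamma|\ge Y/d$. If $|I|\le\varepsilon N$, then $|B_R(\Gamma)|\le\varepsilon_TN$. Lemma \ref{lem:crowd} and (\ref{expand}) then give, for $1\le t\le T+1$,
\[
f_{t-1}(B_R(\Gamma))-f_t(I)\ge3M_0C_3Y-M_0|I|.
\]
By (\ref{marginal}) and the choice of $T$, the subtracted term is at least the positive part of this right side. Using $Y\le d|I|$ when $|I|>\varepsilon N$, we find that in every state
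\[
\mathcal L\Phi\le2M_0|I|-3M_0C_3Y+3M_0C_3d\,|I|\,\one_{\{|I|>\varepsilon N\}} .
\]
Apply Dynkin's formula up to extinction. Use (\ref{high}) and the bound $C_3F_\infty\ge\E Z-C_3N$ from Lemma \ref{lem:contact}. The result is
\[
-TN\le-M_0\,\E Z+CN+CNe^{-cN}\,\E Z .
\]
Since $\E Z$ is finite, it is $O(N)$.
\end{proof}

\subsection{Epidemic Persistence}

In this subsection we assume that
\begin{equation}\label{super}
\beta_0>\lambda_c\ \text{ on a torus},\qquad\text{or}\qquad \beta_0>\lambda_2\ \text{ on a tree-like expander}.
\end{equation}
Let $X^h$ be the process (\ref{model}) with the alerting rate replaced by a constant $h$. Order the states by $A<S<I$. Every mark acts monotonically in this order. Arrows can only raise a state, and alert marks can only lower it. Hence (\ref{model}) dominates $X^h$ for as long as all its alerting rates are at most $h$. Also, $X^h$ dominates its restriction to any subgraph.

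For a large constant $L$ we construct disjoint connected \emph{cells} $Q_1,\dots,Q_n$. Consecutive cells are joined by an edge. Each cell has diameter $O(L)$ and contains a copy of the graph $H_L$ of Proposition \ref{prop:lattice} or \ref{prop:tree}(c). We call this copy its \emph{pocket}.

On a torus, partition the nodes into boxes with sides between $L$ and $2L$, and list the boxes in snake order.

On an expander, take a maximal set of centers at mutual distances greater than $2L+2$. Assign each node to its nearest center, breaking ties by a fixed order. Each resulting cell is connected, has radius at most $2L+2$, and contains a ball of radius $L+1$, hence a pocket. To find a long path of cells we use depth-first search, as in \cite{ks}. Stop the search of the cell adjacency graph when the finished cells first cover $N/2$ nodes. All outside neighbors of these nodes lie in cells on the stack. The stack is a path, and by (\ref{expand}) it covers at least $\gamma_0N/2$ nodes. We keep only these cells.

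In both cases, for every $\varepsilon>0$ there is $R$ such that
\begin{equation}\label{near}
\text{fewer than $\varepsilon N/2$ nodes are at distance more than $2R$ from $Q_1\cup\dots\cup Q_n$.}
\end{equation}
Otherwise, on an expander, (\ref{expand}) would produce two disjoint sets of size at least $3N/4$.

Let $\gamma$ be as in Proposition \ref{prop:perc}. Given a time $T$, call a cell \emph{good} if its pocket has no alert node and the SIS process on the pocket, with rate $\beta_0$ and started from the nodes now infected there, survives for time $T$ with probability at least $1-\gamma$.

\begin{lemma}\label{lem:block}
Under (\ref{super}) there are $L$, $T\geq1$ and $h>0$, independent of $N$, with the following properties. A fully infected cell is good. If $Q$ is good and $Q'$ is a consecutive cell, then $X^h$ restricted to $Q\cup Q'$ makes $Q'$ good at time $T$ with probability at least $1-5\gamma$.
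\end{lemma}

\begin{proof}
Let $\ell=e^{O(L)}$ bound the cell sizes. Suppose $Q\cup Q'$ contains an infected node. Then any prescribed node of $Q'$ is infected one time unit later with probability at least $q=L^{-O(L)}$. To see this, take a path of length $O(L)$ and require strong arrows along it in order, with no recovery marks on it. Put $M=4\lceil\ell^2/q\rceil$, so that $\log M=O(L\log L)$.

For large $L$, additivity and Proposition \ref{prop:lattice} or \ref{prop:tree}(c) provide a node $x_0\in H_L$ with the following property. The probability $\omega(t)$ that the SIS process on $H_L$ from $x_0$ survives to time $t$ is at least $1/(2|H_L|)$ for $t\le e^{c|H_L|}$.

Let $k=\lceil\gamma^{-2}\log(2|H_L|)\rceil$. On both families $|H_L|\geq L^2$ for large $L$, so $k\log(2M)=o(|H_L|)$. Thus $(2M)^k\le e^{c|H_L|}$. By the pigeonhole principle, some $t=(2M)^j$ with $0\le j<k$ satisfies
\begin{equation}\label{scale}
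\omega(2Mt)\ge(1-\gamma^2)\,\omega(t).
\end{equation}
Set $T=Mt$ and $h=\gamma/(2\ell T)$. Since $T\le e^{c|H_L|}$, a fully infected cell is good when $L$ is large.

With probability at least $1-\gamma$, no alert mark of $X^h$ falls in $Q\cup Q'$ during $[0,T]$. So we may work with $h=0$ at a cost of $\gamma$. Since $Q$ is good, the process then survives to time $T$ with probability at least $1-\gamma$. At a further cost of $\gamma$, we may modify it by reinfecting one node whenever it is extinct at an integer time.

In the modified process, every node of $Q'$ has been infected by time $T/2$, except with probability $\ell(1-q)^{T/2}\le\gamma^2$. From then on $Q'$ has no alert node.

In $[T/2,T]$ make $M/4$ successive trials, each of duration $t+1$. A trial succeeds if the copy of $x_0$ in $Q'$ is infected after its first time unit, and the SIS process on the pocket started from that node at that time survives for time $t$. Each trial succeeds with conditional probability at least $q/(2\ell)$. For large $L$, all trials fail with probability at most $\gamma^2$. By (\ref{scale}), the process of the first successful trial dies before age $2T$ with probability at most $\gamma^2$.

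Consequently, with probability at least $1-3\gamma^2$, the pocket of $Q'$ has no alert node at time $T$, and the SIS process on it from the nodes infected at time $T$ is alive at time $2T$. Condition on the state at time $T$. By Markov's inequality, $Q'$ fails to be good with probability at most $3\gamma$.
\end{proof}

\begin{theorem}\label{thm:persist}
Assume (\ref{super}) and let $r\in(0,1)$. There is $\kappa_0>0$ such that the epidemic persists for every $\mu\ge0$ and every $\kappa\in[0,\kappa_0]$.
\end{theorem}

\begin{proof}
Take $L$, $T$ and $h$ from Lemma \ref{lem:block}. We first show that $X^h$ persists.

Start $X^h$ with at least $\varepsilon N$ infected nodes. By (\ref{near}) and the bounded cell sizes, we can select a number of cells proportional to $N$ whose $2R$-neighborhoods are disjoint and each contain an infected node. We may also require their indices to have the same parity. Using strong arrows in these neighborhoods, the selected cells become fully infected at time $1$ independently, each with probability bounded below. So, except with exponentially small probability, there are $j\ge c'N$ good cells of the same parity at time $1$. Shift the indices to make them even.

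For $i+k$ even, call $(i,k)$ closed if $Q_i$ is good at time $1+kT$ but the event of Lemma \ref{lem:block} fails for one of its consecutive cells. Otherwise call it open. Given the past, the sites of level $k$ are $1$-dependent, and each is open with probability at least $1-10\gamma$. Apply Proposition \ref{prop:perc}(c) level by level. The good cells then contain the sites reached from the $j$ initial sites by independent oriented percolation confined to the index interval.

Extend this percolation to all of $\mathbb{Z}$. Consider the two strips of width $\lfloor j/4\rfloor$ at the ends of the interval. At least $j/2$ initial sites lie between them. By Proposition \ref{prop:perc}(a) and (b), except with probability $Cke^{-cj}$, one of these sites starts an infinite open path and both strips are crossed up to level $k$. The infinite path cannot leave the interval before level $k$ without meeting one of the crossings. If it meets one, we follow that crossing instead. Thus the confined percolation reaches level $k$. Taking $k$ exponential in $N$, with a small exponent, proves that $X^h$ persists.

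Now consider (\ref{model}) with $\kappa\le\kappa_0=h/(2d)$ and a positive initial fraction of infected nodes. Choose $\varepsilon>0$ so small that $i_0=\lceil\varepsilon N\rceil$ satisfies $i_0<|I_0|$ and $\mu i_0/N\le h/2$. Whenever $|I_t|$ jumps from $i_0+1$ to $i_0$, start a copy of $X^h$ from the current state. The process (\ref{model}) dominates this copy while $|I_t|\le i_0$.

If extinction occurs by time $t$, then the copy started at the last such jump dies within time $t$. The expected number of jumps by time $t$ is at most $Nt$. For $t\le e^{cN}$, each copy dies within time $t$ with conditional probability at most $e^{-cN}$. Hence
\[
\Pr[T_{\rm ext}\le t]\le Nte^{-cN}.
\]
Taking $t=e^{cN/3}$ completes the proof.
\end{proof}

\begin{remark}
The linear form of the broadcast was not used. Theorem \ref{thm:persist} holds with $\mu|I_t|/N$ replaced by $\psi(|I_t|/N)$, for any bounded $\psi\geq0$ with $\psi(x)\to0$ as $x\to0$.
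\end{remark}

\begin{remark}\label{rem:summary}
Fix $\kappa=0$, $\mu>0$ and $r\in(0,1)$. Monotonicity in $\beta_0$ is not known, so we define a lower and an upper second threshold:
\[
\tau_-=\sup\{\tau:\text{eradication for all }\beta_0<\tau\},\qquad
\tau_+=\inf\{\tau:\text{persistence for all }\beta_0>\tau\}.
\]
Theorems \ref{thm:sub}--\ref{thm:persist} give
\begin{align*}
\tau_-=\tau_+=\lambda_c&\qquad\text{on tori},\\
\lambda_1<\tau_-\le\tau_+\le\lambda_2&\qquad\text{on tree-like expanders},\\
\lim_{r\to0}\tau_-=\lim_{r\to0}\tau_+=\lambda_2&\qquad\text{on near-Ramanujan tree-like expanders}.
\end{align*}
On these expanders, large outbreaks begin exactly at $\lambda_1$. The nonempty interval $(\lambda_1,\tau_-)$ therefore consists of infection rates at which the epidemic can reach macroscopic size and is nevertheless eradicated.
\end{remark}

\begin{remark}\label{rem:local}
Local alerts have no comparable ceiling. Put $a=(\beta_0-\beta_a)/(\beta_a+\kappa)$, and let $\beta_{eq}=\beta_a(\beta_0+\kappa)/(\beta_a+\kappa)$ be the reduced infection rate of \cite{sais}. Since $\beta_0-a\kappa=\beta_a(1+a)=\beta_{eq}$,
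\[
\mathcal L\big(|I|+a(N-|A|)\big)\le(\beta_{eq}d-1)|I|.
\]
So the epidemic is eradicated when $\beta_{eq}d<1$. For fixed $\kappa>0$ and any $\beta_0$, this holds once $\beta_a$ is small. This is consistent with Theorem \ref{thm:persist}, where $\kappa_0$ depends on $\beta_a$.
\end{remark}

\section{Examples}\label{sec:ex}

The examples use $\kappa=0$ and the following known bounds \cite{liggett}. They involve no simulation.
\[
\lambda_c\le\frac2D,\qquad \frac1{b+1}\le\lambda_1\le\frac1{b-1},\qquad \frac1{2\sqrt b}\le\lambda_2\le\frac1{\sqrt b-1}.
\]

\begin{example}
The two-dimensional torus and a random $4$-regular graph have the same degrees and the same spectral radius. For $\mu=1$ and $\beta_a=0.001$, formula (\ref{mf}) places the second threshold at $62.5$ on both. By Theorem \ref{thm:persist}, the exact epidemic persists on the torus for every $\beta_0>1$, and on the random graph for every $\beta_0>1.37$. Increasing $\mu$ changes neither conclusion.
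\end{example}

\begin{example}
On a random $101$-regular graph, $1/101\le\lambda_1\le1/99$ and $1/20\le\lambda_2\le1/9$. A pathogen with infection rate $4.9\lambda_1$ is eradicated by any broadcast with $\mu>0$, provided that $r$ is small enough. A pathogen with rate $11.3\lambda_1$ persists for every $\mu$ and every $r>0$. For large degree, the greatest factor by which a broadcast can raise the threshold is $\lambda_2/\lambda_1=\Theta(\sqrt d)$.
\end{example}

\section{Conclusion}

We have studied the exact SAIS process with alerts proportional to the prevalence and no awareness decay. On tori of dimension at least two, such alerts leave the epidemic threshold unchanged. On random regular graphs of degree at least three, they always separate the threshold for outbreaks from the threshold for persistence. The second threshold is at most the local survival threshold of the tree, and it approaches that value as the protection improves. Local and broadcast information, which enter formula (\ref{mf}) in the same way, thus have different limits in the exact process.

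We have not shown that $\tau_-=\tau_+$ on random regular graphs for fixed $r$ and $\mu$. Between the thresholds, our bound on the expected extinction time is $O(N)$, which we do not expect to be optimal. The critical values $\beta_0=\lambda_c$ and $\beta_0=\lambda_2$ are not treated.

\end{document}
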